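# How Much Can a Shuffler Enhance Metric Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric privacy protects a value more strongly against small changes than against large ones. It is the usual guarantee for locations, where it is called geo-indistinguishability. Athanasiou, Chatzikokolakis and Palamidessi observed that a shuffler does little for the geometric mechanism, because outliers stay recognizable. They obtained a boost through unary encodings, whose length grows linearly with the range of the data.

We determine the best boost that any protocol can obtain from a given number of messages. Let $n$ users hold points of $[0,k]^D$ and send $m$ messages each, with $m$ and $D$ fixed. We require $(\varepsilon,\delta)$-metric privacy against a change in one user's value, with $\delta\le 1/n$, on a large domain, $\varepsilon k\ge n^{1/D}$. We prove that the optimal mean squared error for the sum is

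$$\varepsilon^{-2}\,n^{\max\left\{0,\;1-\frac{2(m-1)}{D+2}\right\}}$$

up to a factor polylogarithmic in $n/\delta$. For locations, one message is no better than the local model, two give error $\sqrt n/\varepsilon^2$, and three reach the central model, up to that factor. The lower bound allows arbitrary randomizers and analysts. The matching protocol works on all of $\mathbb R^D$. We also determine the optimal error when some privacy must survive a compromised shuffler.

**Keywords:** Metric Privacy, Shuffle Model, Geo-indistinguishability, Message Complexity, Lower Bounds

## 1 Introduction

Differential privacy (DP) [9] can be enforced by a trusted curator or by each user separately. For a sum of $n$ values, the second option multiplies the mean squared error (MSE) by about $n$. The shuffle model [6, 8, 10] lies between the two: users randomize their own data, and an intermediary hides who sent which message.

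Metric privacy [7] asks that values at distance $d$ be indistinguishable up to a factor $e^{\varepsilon d}$. Its appeal is that the noise depends on the precision to be protected, and not on the size of the domain. A location can be blurred by a few hundred meters on a map of any extent [1].

Athanasiou, Chatzikokolakis and Palamidessi [3] asked whether a shuffler boosts metric privacy as it boosts DP. They identified the obstacle: a user who is far from everybody else sends a report that is far from all other reports, so mixing does not conceal it. Their protocols avoid the obstacle by sending at least $k$ one-bit messages for a value in $\{0,\dots,k\}$. This leaves open whether the obstacle affects every protocol, and how much communication is needed to get past it.

We answer both questions for large domains. Throughout, let

$$\alpha=\min\Big\{\frac12,\ \frac{m-1}{D+2}\Big\}.$$

**Theorem 1.1.** *Fix $m,D\ge1$. There are constants $c,C>0$ such that the following holds for all $n\ge2$, $0<\delta\le1/n$ and $\varepsilon k\ge n^{1/D}$. The least MSE of an $m$-message protocol for summation on $[0,k]^D$ that is $(\varepsilon,\delta)$-metric private (Definition 1) satisfies*

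$$c\,\frac{n^{1-2\alpha}}{\varepsilon^2}\ \le\ \mathrm{MSE}\ \le\ C\ln^6(n/\delta)\,\frac{n^{1-2\alpha}}{\varepsilon^2}.$$

**Table 1: Optimal value of $\varepsilon^2\cdot\mathrm{MSE}$ in Theorem 1.1, ignoring logarithms**

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $D=1$ (numbers) | $n$ | $n^{1/3}$ | $1$ | $1$ |
| $D=2$ (locations) | $n$ | $n^{1/2}$ | $1$ | $1$ |
| $D=3$ | $n$ | $n^{3/5}$ | $n^{1/5}$ | $1$ |

The exponent reflects two features of metric privacy.

First, *an outlier loses one message*. Some message has to say roughly where she is, and no crowd can cover it. Only $n^{m-1}$ ways remain to complete that message into a tuple.

Second, *protecting small distances costs two extra dimensions*. An MSE of $ns^2$ forces each user to report with precision $s$, and points at that distance must be $\varepsilon s$-indistinguishable. This takes about $(\varepsilon s)^{-2}$ decoy tuples in each of $(\varepsilon s)^{-D}$ nearby cells.

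Together these suggest $(\varepsilon s)^{-(D+2)}\le n^{m-1}$. We prove that this constraint binds every protocol and that it can be met.

### 1.1 Contributions

- We propose *Prefix-Shuffle*, which attains the upper bound of Theorem 1.1 on all of $\mathbb R^D$. A user sends a noisy value in one message and randomly shortened pieces of the noise in the others (Section 3).
- We prove the lower bound, with no restriction on message length or on the analyst. Under the assumptions of Theorem 1.1 and for inverse-polynomial $\delta$, central accuracy up to logarithms is thus possible exactly when $m\ge 2+D/2$ (Section 4).
- For integer data and the stronger, dataset-level definition of [3], we reproduce the central geometric mechanism, with almost the full budget, using a number of messages that does not depend on $k$ (Section 5).
- We extend Theorem 1.1 to protocols that must remain locally private when the shuffler is compromised (Section 6).

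### 1.2 Background and Related Work

The closest work is [3]. Its SGDL-Shuffle protocol has central accuracy with at least $k$ messages, and a formal trade-off between privacy and communication is listed there as future work. Wang et al. [18] and Imola et al. [15] prove amplification bounds for shuffled metric-private reports. Those bounds deteriorate exponentially with $\varepsilon$ times the diameter of the domain, so they give no boost in our regime. We know of no earlier lower bound on the error of multi-message protocols under metric privacy.

For standard DP on $[0,1]$ with constant $\varepsilon$, the optimal one-message MSE is about $n^{1/3}$ [4], and two messages achieve about $n^{1/9}$ [5]. Both are polynomially smaller than the entries of Table 1. Central accuracy is possible with constantly many messages [5, 12], and with $1+o(1)$ in expectation [11]. Asi et al. [2] settle the one-message case for unit vectors. They also show that unbiased protocols with optimal error need $\Omega(\min(n\varepsilon^2,D)/\log n)$ messages, a bound that says nothing in fixed dimension.

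Several ideas are borrowed. The reduction to a decoder for one user's messages is from [4], and attacks that enumerate tuples of messages appear in [2]. Our control of their variance uses Hoeffding's decomposition [14]. Hiding a report among random reports of other users is the privacy blanket of [4], and spreading digits over messages appears in [5]. Section 5 combines split-and-mix [5, 16], divisible geometric noise [13], and modular decoding from side information as in [17].

### 1.3 Plan of the Paper

Section 2 fixes the model. Sections 3 and 4 give the two halves of Theorem 1.1. Section 5 treats exact optimality, Section 6 a compromised shuffler, and Section 7 message length. Section 8 lists what remains open. The longer proofs are in the appendices.

## 2 Preliminaries and Definitions

We write $|\cdot|$ for the Euclidean norm. The symbols $c,C$ denote positive constants that depend only on $m$ and $D$ and may change from line to line. The distribution $\mathrm{Lap}(b)$ on $\mathbb R^D$ has density proportional to $e^{-b|x|}$ and second moment $D(D+1)/b^2$.

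### 2.1 The Shuffle Model

A dataset is a vector $X=(x_1,\dots,x_n)$. An *$m$-message protocol* has three parts.

- The **Local Randomizer** maps a value to $m$ messages from a countable set $\mathcal Y$. All users run the same randomizer with independent private coins.
- The **Shuffler** outputs the $nm$ messages in uniformly random order. We call this output $M(X)$.
- The **Analyst** maps $M(X)$ to an estimate of $\sum_i x_i$.

The MSE is the expected squared Euclidean error on the worst dataset. As in [3], the number of messages is the same for every user and every run.

### 2.2 Metric Privacy

Let $d_X(X,X')=\sum_i|x_i-x_i'|$.

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-metric private* if

$$\mathbb P[M(X)\in\mathcal S]\le e^{\varepsilon d_X(X,X')}\,\mathbb P[M(X')\in\mathcal S]+\delta\tag{1}$$

for every set $\mathcal S$ and all $X,X'$ that differ in one user's value, by any amount. It is *$(\varepsilon,\delta)$-$d_X$-private* if (1) holds for all pairs $X,X'$.

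The first notion is the one used in [15, 18]. The second, stronger notion is that of [3]. Our lower bound holds for both. Prefix-Shuffle satisfies the first, and satisfies (1) for all pairs with $\varepsilon d_X\le\ln(1/\delta)$. We do not prove that it satisfies the second. The protocol of Section 5 does.

### 2.3 Adversary Model

The adversary is the analyst, and all users follow the protocol. The shuffler is trusted except in Section 6, where the adversary sees each user's tuple of messages.

## 3 Shuffling the Noise

**The core mechanism.** A user rounds her value to a grid point $z$ and draws noise $r$. She sends $z-r$ and, separately, $r$. The first message may expose her as an outlier, but it is private by itself. The second has the same distribution for everybody, so it has no outliers. The noise cancels in the sum.

**Issues with the direct approach.** Suppose the noise spans $K$ grid steps per coordinate. Its $K^D$ possible values may be too many for $n$ users to cover. Covering them would not suffice either, because adjacent grid points must be indistinguishable up to about $1/K$.

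**Overcoming the hurdle.** We spread the binary digits of the noise over $m-1$ words, each with about $n$ possible values. Users randomly delete trailing digits, which makes the count of every word uncertain. Before this, each user masks her noise with a secret vector $w$ that takes $K^2$ values. The adversary's likelihood becomes an average over $w$, and this averaging provides the factor $1/K$.

### 3.1 The Prefix-Shuffle Mechanism

Let $t=m-1$ and $B=\max\{D+2,2t\}$, so that $\alpha=t/B$. For a sufficiently large constant $C_0=C_0(m,D)$, set

$$L=\lceil\alpha\log_2n\rceil,\quad K=2^L,\quad \ell=C_0\ln(n/\delta),\quad \kappa=192\,\ell^3,\quad s=\frac{8\sqrt D\,\ell}{K\varepsilon}.$$

If $K<4\ell$, which includes the case $m=1$, each user simply adds $\mathrm{Lap}(\varepsilon)$ noise and rounds without bias to a grid of step $1/\varepsilon$. This is $(\varepsilon,0)$-$d_X$-private and unbiased, with MSE at most $Cn/\varepsilon^2\le C\ell^2n^{1-2\alpha}/\varepsilon^2$. From now on assume $K\ge4\ell$.

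**Encoding.** The *noise* $r\in\{0,\dots,K\}^D$ has independent coordinates, each equal to $j$ with probability proportional to $\exp(-2\ell|j-K/2|/K)$. The *mask* $w$ is uniform on $\{0,\dots,K-1\}^2$. Put

$$v=(r_1,\dots,r_D,0,\dots,0)+(w_1,w_2,w_1,w_2,\dots)\in\{0,\dots,2K-1\}^B.$$

Coordinates $D+1$ and $D+2$ of $v$ hold the two entries of $w$. Hence there is a fixed linear map $\Gamma$ with $\Gamma v=r$.

Write each coordinate of $v$ with $L+1$ binary digits, and say that the digit of weight $2^l$ has *level* $l$. For $j=1,\dots,t$, the *word* $y_j(r,w)$ receives all digits of coordinates $2j-1$ and $2j$. The digits of the remaining coordinates are dealt evenly among the words in a fixed way. Within each word, digits are ordered by non-increasing level. Every word has length at most $h=\lceil B(L+1)/t\rceil$, and $2^h\le Cn$.

**Deletion.** Each word is shortened independently. While the current string $u$ is nonempty, delete its last digit with probability $\pi_u$, and otherwise stop. Here

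$$\pi_u=\min\{1,\kappa/\mu_u\},$$

where $\mu_u$ is $n$ times the probability, over $(r,w)$ and the earlier deletions, that the process visits $u$. We take $\pi_u=1$ if $\mu_u=0$. These numbers are defined for each word index $j$, from long strings to short ones. They do not depend on the data.

**Local Randomizer** (input $x$):

- Let $\xi\sim\mathrm{Lap}(\varepsilon/2)$ with probability $1/n$, and let $\xi=0$ otherwise.
- Round the coordinates of $(x+\xi)/s$ independently and without bias to adjacent integers, obtaining $z\in\mathbb Z^D$.
- Draw $r$ and $w$. Send the *head* $a=z-r$ and the $t$ shortened words, each labeled with its role.

**Shuffler:**

- Permute all $nm$ messages.

**Analyst:**

- Let $\hat v_i$ be user $i$'s vector $v$ with its deleted digits set to zero. Compute $\sum_i\hat v_i$ by adding up the digits received.
- With the public constant $\beta=\mathbb E[v-\hat v]$, output $s\big(\sum_ia_i+\Gamma(\sum_i\hat v_i+n\beta)\big)$.

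### 3.2 Privacy and Utility

**Theorem 3.1.** *Let $n\ge2$, $\varepsilon>0$ and $0<\delta\le1/n$. On the domain $\mathbb R^D$, Prefix-Shuffle is $(\varepsilon,\delta)$-metric private and unbiased, with MSE at most $C\ln^6(n/\delta)\,n^{1-2\alpha}/\varepsilon^2$. Moreover, for all datasets $X,X'$ and all sets $\mathcal S$,*

$$\mathbb P[M(X)\in\mathcal S]\le e^{\varepsilon d_X(X,X')}\big(\mathbb P[M(X')\in\mathcal S]+\delta^2\big).$$

**Main idea.** Deletion is an upward walk in the tree of prefixes. The likelihood that a given user started at a given leaf is an explicit product along the path from that leaf to the root. Changing $r$ by one step changes the digits at levels $l$ and above for only a $2^{-l}$ fraction of the masks, and those masks are spread over many nodes. Every depth of the tree then contributes $O(1/K)$ to the privacy loss. The proof is in Appendix A.

## 4 Limits of the Privacy Boost

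**Theorem 4.1.** *Fix $m,D\ge1$. There is $c>0$ such that, for $n\ge2$, $\delta\le1/n$ and $\varepsilon k\ge n^{1/D}$, every $(\varepsilon,\delta)$-metric private $m$-message protocol on $[0,k]^D$ has MSE at least $c\,n^{1-2\alpha}/\varepsilon^2$. The same holds on the integer domain $\{0,\dots,k\}^D$ provided that $\varepsilon\le c\,n^{-\alpha}$.*

For $m=1$ we have $\alpha=0$. On large domains, the outlier obstacle noticed in [3] therefore applies to every one-message protocol.

**Main idea.** For a tuple $y$ of messages, we compare the probability $p_x(y)$ that a user with value $x$ sends it with a weight $\rho_x(y)$. This weight bounds, up to a constant, the expected number of copies of $y$ in the shuffled output. The key step (Lemma B.2) says that if $\rho_x(y)\le A\,p_x(y)$, then $p_x(y)$ typically cannot halve when $x$ moves by much less than $1/(\varepsilon\sqrt A)$.

We use this step twice. An accurate protocol has tuples that distinguish nearby values, so each such tuple needs many copies. On the other hand, the part of a tuple that stands out from the crowd can reveal only a coarse position, so few completions of it point to the right cell. These two conclusions conflict when the error is too small. The proof is in Appendix B.

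Theorems 3.1 and 4.1 together give Theorem 1.1.

## 5 Exact Central Accuracy

We now take the setting of [3], with integer values and $d_X$-privacy. A few more messages remove the logarithmic loss. Let $G(b)$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-b|j|}$. It is the sum of $n$ independent copies of the distribution $\mathrm{SGDL}(1/n,e^{-b})$ [3, 13].

We use the following result of Balle et al. [5, Section 6]. Let $n\ge19$, $\sigma\ge1$ and

$$m'=\max\Big\{4,\ \Big\lceil2+\frac{2\sigma+\log_2q}{\log_2(n/e)}\Big\rceil\Big\}.$$

Suppose each user splits an element of $\mathbb Z_q$ into $m'$ uniform additive shares, and the shares are labeled by index and shuffled. Then any two input vectors with the same sum modulo $q$ give outputs within total variation distance $2^{-\sigma}$.

*Mod-Shuffle* has a parameter $\gamma\in(0,1/2]$. It uses $q=\lceil C\sqrt n\ln(2/\delta)/(\gamma\varepsilon)\rceil$ and $\sigma=\log_2(1/\delta)$.

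**Local Randomizer:** Send $a_i=x_i+N_i$, where $N_i\sim G(\gamma\varepsilon)$. Also send $m'$ shares of $x_i+N_i'$ modulo $q$, where $N'_i\sim\mathrm{SGDL}(1/n,e^{-(1-\gamma)\varepsilon})$ is independent of $N_i$.

**Analyst:** Among the integers congruent modulo $q$ to the sum of the shares, output the one nearest to $\sum_ia_i$.

**Proposition 5.1.** *For $n\ge19$, $\varepsilon\le1$ and $\delta\le1/2$, Mod-Shuffle is $(\varepsilon,\delta)$-$d_X$-private on $\mathbb Z$. With probability at least $1-\delta$, its output equals $\sum_ix_i+N$, where $N\sim G((1-\gamma)\varepsilon)$. Each user sends $O\big(1+\log(1/(\gamma\varepsilon\delta))/\log n\big)$ messages.*

*Proof.* Let $Z=\sum_i(x_i+N_i')$. The difference $\sum_ia_i-Z$ is a sum of $n+1$ independent two-sided geometric variables with parameters at least $\gamma\varepsilon$. By Bernstein's inequality, it is smaller than $q/2$ in absolute value with probability at least $1-\delta$. In that case the analyst outputs $Z$.

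The pair $((a_i)_i,Z)$ is $(\varepsilon,0)$-$d_X$-private by composition. Conditioned on any value of this pair, the shuffled shares under $X$ and $X'$ are within total variation distance $\delta$, by the cited result. Averaging over the pair gives (1). ∎

## 6 Compromised Shuffler

A protocol is *$\varepsilon_L$-locally private* if, for all $x,x'$, the probability of any tuple of messages under $x$ is at most $e^{\varepsilon_L|x-x'|}$ times its probability under $x'$. This guarantee survives the corruption of the shuffler.

**Theorem 6.1.** *Under the assumptions of Theorem 1.1, let $\varepsilon_L\ge\varepsilon$. The least MSE of an $m$-message protocol that is both $(\varepsilon,\delta)$-metric private and $\varepsilon_L$-locally private lies between*

$$c\Big(\frac n{\varepsilon_L^2}+\frac{n^{1-2\alpha}}{\varepsilon^2}\Big)\quad\text{and}\quad C\Big(\frac n{\varepsilon_L^2}+\ln^6(n/\delta)\frac{n^{1-2\alpha}}{\varepsilon^2}\Big).$$

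*Proof.* For the upper bound, each user adds $\mathrm{Lap}(\varepsilon_L)$ noise before running Prefix-Shuffle. Local privacy follows by post-processing. Conditioned on the added noise, distances between datasets are unchanged, so Theorem 3.1 still gives (1). The MSE grows by $nD(D+1)/\varepsilon_L^2$.

For the lower bound, Theorem 4.1 supplies the second term. For the first, draw each value independently and uniformly from two points at distance $1/\varepsilon_L\le k$. Given a user's messages, both points have posterior probability at least $1/(1+e)$, so the posterior variance is at least $1/(6\varepsilon_L^2)$. Given all the unshuffled messages, the values remain independent. Hence the MSE is at least $n/(6\varepsilon_L^2)$. ∎

**Privacy boost.** Suppose we ask for the accuracy of the local model at level $\varepsilon_L$, namely an MSE of $O(n/\varepsilon_L^2)$. Under the same assumptions, Theorem 6.1 shows that the largest possible boost $\varepsilon_L/\varepsilon$ is $n^\alpha$, up to logarithms. Each message after the first multiplies the boost by $n^{1/(D+2)}$, until it reaches $\sqrt n$.

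## 7 Primitive Shuffler and Communication Cost

Prefix-Shuffle only asks the shuffler to permute. Each shortened word takes $\log_2n+O(1)$ bits.

On $[0,k]^D$, we can bound the length of the head by projecting $x+\xi$ onto the cube before rounding. Projection does not increase distances, so the argument of Appendix A.5 is unaffected. It moves the total by at most $\sum_i|\xi_i|$, whose second moment is $O(1/\varepsilon^2)$.

All messages can then be padded to one length, which meets the requirement of [3] that traffic volume reveal nothing. For fixed $m$ and $D$, a user sends $O(\log n+\log(1+\varepsilon k))$ bits in total, compared with at least $k$ for a unary encoding.

## 8 Conclusion and Future Work

On large domains of fixed dimension, we determined the power of a shuffler for metric-private summation, for every fixed number of messages and up to logarithmic factors. Outliers cost one message, and the protection of small distances costs two dimensions.

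Our bounds are asymptotic, and we have not optimized the constants or the logarithms. We do not determine the optimal error on small domains, on coarse integer grids, or when only the expected number of messages is bounded. It also remains open whether the exponent of Theorem 1.1 is attainable under $d_X$-privacy for every $m$.

## A Utility and Metric Privacy of Prefix-Shuffle

We view the prefixes of word $j$ as a binary tree whose root is the empty string. The $t$ trees have at most $Cn$ nodes in total. For a nonroot node $u$, let $l(u)$ be the level of its last digit. Put $\eta=1/\ell$.

We take $C_0$ large enough that $\ell\ge32th$. The constants in bounds of the form $Cne^{-\ell}$ below do not depend on $C_0$.

### A.1 Utility

Since $a_i+\Gamma v_i=z_i$, the output equals

$$\sum_i sz_i-s\,\Gamma\sum_i(v_i-\hat v_i-\beta).$$

The first sum has mean $\sum_ix_i$ and variance at most $Dns^2+C/\varepsilon^2$. The second is independent of the first and has independent, centered terms.

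If $u$ is the last node from which a digit of word $j$ is deleted, the deleted digits of that word have total weight at most $2B\,2^{l(u)}$. The expected number of users who delete a digit at $u$ is $\pi_u\mu_u\le\kappa$. Therefore

$$n\,\mathbb E|v-\hat v|^2\le C\kappa\sum_u4^{l(u)},$$

where $u$ ranges over the nonroot nodes of all trees.

A digit of level $l$ in word $j$ is followed by at least $2l$ digits, namely the lower digits of coordinates $2j-1$ and $2j$. If it is at position $i$, then $2^i4^l\le2^h$. So each depth of each tree contributes at most $2^h\le Cn$ to the last sum. The MSE is at most

$$Cs^2\kappa hn+C/\varepsilon^2\le C\ell^6n^{1-2\alpha}/\varepsilon^2.$$

### A.2 The Likelihood Ratio

By symmetry, let user 1 be the one whose value changes. We give the adversary an *extended view* $(a,\omega)$. Here $a$ is the head of user 1. The component $\omega$ consists of the pairs $(r_i,w_i)$ for $i\ge2$ and the $t$ histograms of shortened words. The real output can be generated from $(a,\omega)$ and $x_2,\dots,x_n$, so it suffices to protect the extended view.

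Let $Q_y$ be the law of $\omega$ when user 1 starts from the words $y=(y_1,\dots,y_t)$. Let $Q_\perp$ be its law when she sends $t$ empty strings.

Under $Q_\perp$, let $U_u$ be the number of other users who visit the nonroot node $u$, and let $F_u$ be the number who delete a digit there. These counts are functions of $\omega$. Indeed, $U_u$ is known at the leaves, $U_u-F_u$ is the histogram entry of $u$, and $U_u=F_{u0}+F_{u1}$ at internal nodes. Given the pairs $(r_i,w_i)$, the histograms have probability

$$\prod_u\binom{U_u}{F_u}\pi_u^{F_u}(1-\pi_u)^{U_u-F_u}.\tag{2}$$

Define

$$\lambda_u=\pi_u\,\frac{U_u+1}{F_u+1}.$$

Call $u$ *active* if $\pi_u<1$. At inactive nodes, $F_u=U_u$ and $\lambda_u=1$. Call $u$ *regular* if it is inactive, or if

$$|\pi_uU_u-\kappa|\le\kappa\eta/4\quad\text{and}\quad|F_u-\kappa|\le\kappa\eta/2 .$$

At a regular node, $|\lambda_u-1|\le\eta$. Put $\lambda_u^*=\lambda_u$ at regular nodes and $\lambda^*_u=1$ elsewhere. Let $\Lambda_j(y_j)$ be the product of $\lambda^*_u$ over the nonempty prefixes $u$ of $y_j$. Since $th\eta\le1/32$, any product of factors $\Lambda_j$ from distinct trees lies in $[1/2,2]$.

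Let $\mathcal G$ be the set of $\omega$ in the support of $Q_\perp$ for which all nodes are regular.

**Lemma A.1.** *For every $y$, we have $Q_y(\omega)=Q_\perp(\omega)\prod_j\Lambda_j(y_j)$ for all $\omega\in\mathcal G$, and $Q_y(\mathcal G)\ge1-Cne^{-\ell}$.*

*Proof.* Call the nonempty prefixes of $y_1,\dots,y_t$ the *path nodes*. Under $Q_y$, count all $n$ users. The same $\omega$ then corresponds to counts $U_u+1,F_u+1$ at path nodes and $U_u,F_u$ elsewhere. Raising both counts by one multiplies a factor of (2) by $\lambda_u$. This proves the identity.

Now run the process under $Q_y$, and let $U_u^\circ,F_u^\circ$ be the actual counts of users $2,\dots,n$. Active nodes exist only if $n>\kappa$. At an active node both counts are binomial, and both $\pi_uU_u^\circ$ and $F_u^\circ$ have mean $\kappa(1-1/n)$. By Chernoff's bound and $\kappa\eta^2=192\ell$, all these quantities are within $\kappa\eta/8+1$ of $\kappa$, except with probability $Cne^{-\ell}$.

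On that event, at least one of the $n$ users deletes a digit at every path node. At active nodes this follows from the bound on $F_u^\circ$. At inactive nodes it follows by induction from the leaf, since every visitor deletes.

We may therefore subtract one from both total counts at every path node. The resulting counts produce the same $\omega$ with positive probability under $Q_\perp$. They differ from $U_u^\circ,F_u^\circ$ by at most one, so all nodes are regular. ∎

### A.3 Concentration in One Tree

**Lemma A.2.** *Work under $Q_\perp$. Fix $j$, and condition on the pairs $(r_i,w_i)$ and on the histograms of the other trees. Let $\chi$ be fixed real weights on the leaves of tree $j$, and let $\chi(u)$ be the total weight of the leaves in the subtree of $u$. With probability at least $1-Cne^{-\ell}$,*

$$\Big|\sum_{y}\chi(y)\big(\Lambda_j(y)-1\big)\Big|\le\Big(\sum_u\chi(u)^2\Big)^{1/2}.$$

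*Proof.* Reveal the counts $F_u$ one at a time, children before parents. Given the past, $U_u$ is known and $F_u\sim\mathrm{Bin}(U_u,\pi_u)$. We first check that

$$\big|\mathbb E[\lambda^*_u\mid\text{past}]-1\big|\le3ne^{-\ell}.\tag{3}$$

If $u$ is inactive or $|\pi_uU_u-\kappa|>\kappa\eta/4$, then $\lambda_u^*=1$. Otherwise,

$$\mathbb E[\lambda_u\mid\text{past}]=1-(1-\pi_u)^{U_u+1},$$

which is within $e^{-\ell}$ of $1$. By Chernoff's bound, $u$ is regular except with conditional probability $2e^{-\ell}$. Since $0\le\lambda_u\le n$, inequality (3) follows.

Define $A_u=\chi(u)$ at the leaves and $A_u=\lambda^*_{u0}A_{u0}+\lambda^*_{u1}A_{u1}$ at internal nodes. At the root, $A_u=\sum_y\chi(y)\Lambda_j(y)$. Each $A_u$ is known before $F_u$ is revealed. Telescoping gives

$$A_u-\chi(u)=\sum_{u'\text{ strictly below }u}A_{u'}(\lambda^*_{u'}-1).\tag{4}$$

Let $V_u^2$ be the sum of $\chi(u')^2$ over the subtree of $u$, including $u$. Then

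$$\sum_{u'\text{ strictly below }u}V_{u'}^2\le hV_u^2.$$

Put $\bar A_u=A_u$ if $|A_u|\le2V_u$, and $\bar A_u=0$ otherwise. Consider the right side of (4) with $\bar A$ in place of $A$.

- By (3), the conditional means of its terms add up to at most $2^{h+1}\cdot2V_u\cdot3ne^{-\ell}\le V_u/2$ in absolute value.
- Given the past, the term of $u'$ lies in an interval of length $4\eta V_{u'}$. By the Azuma–Hoeffding inequality, the centered sum exceeds $V_u/2$ in absolute value with probability at most $2\exp(-1/(32\eta^2h))\le2e^{-\ell}$.

So, except with probability $Cne^{-\ell}$, the modified sum is at most $V_u$ in absolute value for every $u$. On this event, induction from the leaves gives $|A_u-\chi(u)|\le V_u$. The induction continues because this implies $|A_u|\le 2V_u$, and hence $\bar A_u=A_u$. The case of the root is the claim. ∎

### A.4 Adjacent Grid Points

Let $P_z$ be the law of the extended view when user 1 has rounded value $z$.

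**Lemma A.3.** *If $z,z'\in\mathbb Z^D$ and $|z-z'|=1$, then $P_z(\mathcal S)\le e^{\varepsilon_0}P_{z'}(\mathcal S)+\delta_0$ for every $\mathcal S$, where $\varepsilon_0=4\ell/K$ and $\delta_0=Cne^{-\ell}$.*

*Proof.* Let $b$ be the coordinate in which $z$ and $z'$ differ. Fix a head $a$, and put $r=z-a$ and $r'=z'-a$. Under $P_z$, the event $r_b\in\{0,K\}$ has probability at most $2e^{-\ell}$. Outside this event, $r'$ is a possible noise value, and the probabilities of $r$ and $r'$ differ by a factor of at most $e^{2\ell/K}$. Fix such a head and define

$$Z_r(\omega)=K^{-2}\sum_w\prod_j\Lambda_j(y_j(r,w))\in[1/2,2].$$

By Lemma A.1, the conditional probability of $\omega\in\mathcal G$ given $a$ is $Q_\perp(\omega)Z_r(\omega)$ under $P_z$. Under $P_{z'}$ it is $Q_\perp(\omega)Z_{r'}(\omega)$.

Replacing $r$ by $r'$ one word at a time gives

$$Z_r-Z_{r'}=\sum_{j=1}^tK^{-2}\sum_w\theta_j(w)\big[\Lambda_j(y_j(r,w))-\Lambda_j(y_j(r',w))\big],$$

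where $\theta_j(w)\in[0,2]$ is a product of factors from the trees other than $j$. Fix $j$ and condition as in Lemma A.2. The $j$-th term equals $\sum_y\chi(y)\Lambda_j(y)$, where

$$\chi(y)=K^{-2}\sum_w\theta_j(w)\big(\mathbf 1[y_j(r,w)=y]-\mathbf 1[y_j(r',w)=y]\big).$$

These weights sum to zero.

Consider a depth $i\ge1$ whose digit has level $l$. A mask $w$ contributes to $\chi(u)$ at this depth only if the two words have different prefixes of length $i$. This requires $\lfloor v_b/2^l\rfloor\ne\lfloor v_b'/2^l\rfloor$, where $v,v'$ encode $(r,w)$ and $(r',w)$. That condition fixes one entry of $w$ modulo $2^l$, so it holds for $K^2/2^l$ masks. Hence

$$\sum_{u\text{ at depth }i}|\chi(u)|\le4\cdot2^{-l}.$$

A node $u$ at depth $i$ specifies all digits of level above $l$ in coordinates $2j-1$ and $2j$. Given $r$, or given $r'$, it therefore confines $w$ to a square of side $2^{l+1}$. At most $2^{l+2}$ masks in such a square satisfy the congruence. So the positive and the negative parts of $\chi(u)$ are each at most $2\cdot2^{l+2}/K^2$, and

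$$|\chi(u)|\le8\cdot2^l/K^2.$$

Multiplying the two bounds, each depth contributes at most $32/K^2$ to $\sum_u\chi(u)^2$. By Lemma A.2,

$$|Z_r-Z_{r'}|\le t\sqrt{32h}/K\le\ell/K,\tag{5}$$

except with $Q_\perp$-probability $Cne^{-\ell}$. On $\mathcal G$ we have $Q_y\le2Q_\perp$. With Lemma A.1, this shows that under $P_z(\cdot\mid a)$, both $\omega\in\mathcal G$ and (5) hold except with probability $Cne^{-\ell}$.

For such $\omega$ we have $Z_r\le(1+2\ell/K)Z_{r'}$. Including the factor for the head gives $P_z(a,\omega)\le e^{4\ell/K}P_{z'}(a,\omega)$. ∎

### A.5 All Distances

Fix a set $\mathcal S$ of outputs and the values of the other users. Put $\delta_1=\delta_0/(e^{\varepsilon_0}-1)\le Cn^2e^{-\ell}$. For large $C_0$, we have $9^Dn^2\delta_1\le\delta^2$.

Let $f(x)$ be $\delta_1$ plus the probability of $\mathcal S$ when user 1 has value $x$ and $\xi=0$. By Lemma A.3, the values of $f$ at adjacent points of $s\mathbb Z^D$ differ by a factor of at most $e^{\varepsilon_0}$. Randomized rounding makes $f$ multilinear in each grid cell. Since $\varepsilon_0\le1$, each partial derivative of $\ln f$ is at most

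$$\frac{e^{\varepsilon_0}-1}{s}\le\frac{8\ell}{Ks}=\frac\varepsilon{\sqrt D}$$

in absolute value. Thus $f(x)\le e^{\varepsilon d}f(x')$, where $d=|x-x'|$.

Let $P(x)$ be the probability of $\mathcal S$ in the full mechanism. Averaging over $\xi$ gives

$$P(x)+\delta_1\le e^{\varepsilon d}\big(P(x')+\delta_1\big).\tag{6}$$

Applying (6) to one user after another proves the last claim of Theorem 3.1. If $e^{\varepsilon d/2}\le3^Dn$, then $e^{\varepsilon d}\delta_1\le\delta$, so (6) also gives (1).

For larger $d$, let $P^\circ(x)$ be the probability of $\mathcal S$ when user 1 takes the branch $\xi\sim\mathrm{Lap}(\varepsilon/2)$. On this branch $\mathbb E\,e^{-\varepsilon|\xi|}=3^{-D}$, so

$$P^\circ(x)+\delta_1=\mathbb Ef(x+\xi)\ge3^{-D}f(x).$$

Hence $P(x)\le3^D(P^\circ(x)+\delta_1)$. The Laplace density gives $P^\circ(x)\le e^{\varepsilon d/2}P^\circ(x')$, and $P^\circ(x')\le nP(x')$ because the branch has probability $1/n$. Therefore

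$$P(x)\le3^Dn\,e^{\varepsilon d/2}P(x')+3^D\delta_1\le e^{\varepsilon d}P(x')+\delta.$$

This completes the proof of Theorem 3.1. ∎

## B Proof of the Lower Bound

It suffices to treat the integer domain, since a protocol on the cube can be restricted to an arbitrarily fine grid and rescaled. Multiply all values by $\varepsilon$. The domain becomes the grid $\mathcal X=\{0,\varepsilon,\dots,R\}^D$, with $R=\varepsilon k\ge n^{1/D}$, and the privacy parameter becomes $1$. We must show that the MSE is at least $c\,n^{1-2\alpha}$.

We may assume that each user orders her own messages uniformly at random. For $S\subseteq[m]$ and $y_S\in\mathcal Y^S$, let $p_x(y_S)$ be the probability that a user with value $x$ has messages $y_S$ in positions $S$. Let $\bar\mu(y_S)$ be its average over $x\in\mathcal X$. Define

$$\nu(y_S)=\sum_{\text{partitions }\mathcal P\text{ of }S}\ \prod_{T\in\mathcal P}\bar\mu(y_T),\qquad \rho_x(y_S)=\sum_{T\subseteq S}n^{|S\setminus T|}\,p_x(y_T)\,\nu(y_{S\setminus T}).$$

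On the empty tuple, both $p_x$ and $\nu$ equal $1$. The total mass of $\nu$ on $\mathcal Y^S$ is at most $m^m$. For disjoint $S$ and $T$,

$$\nu(y_S)\,\nu(y_T)\le\nu(y_{S\cup T}).\tag{7}$$

Let $\mathbb P_x$ be the law of the shuffled output when user 1 holds $x$ and the other users hold independent uniform points of $\mathcal X$.

### B.1 Detecting One User's Tuple

**Lemma B.1.** *For every nonempty $S\subseteq[m]$ and every $E\subseteq\mathcal Y^S$, there is a function $W$ of the shuffled output such that, for all $x$,*

$$\mathbb E_xW=p_x(E)\quad\text{and}\quad\mathbb E_xW^2\le C\rho_x(E).$$

*Proof.* Consider real functions $f(y_T)$, defined for all $T\subseteq S$ and $y_T\in\mathcal Y^T$, with the product

$$(f*g)(y_T)=\sum_{T'\subseteq T}f(y_{T'})\,g(y_{T\setminus T'}).$$

This product is commutative and associative. Its unit $\mathbf 1$ is the indicator of the empty tuple. The norm $\|f\|=\sum_T\sum_{y_T}|f(y_T)|$ is submultiplicative. A product of $j$ functions that vanish on the empty tuple vanishes on all tuples of length less than $j$. By (7), $\nu*\nu\le2^m\nu$ pointwise.

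Let $N_i(y_T)$ count the injections of $T$ into the messages of user $i$ that match $y_T$. Then $\|N_i\|\le C$. The product $N=N_1*\dots*N_n$ counts matching injections into all $nm$ messages, so it is a function of the shuffled output.

Write $(m)_j=m(m-1)\cdots(m-j+1)$. For $i\ge2$, the mean of $N_i$ is the function $H(y_T)=(m)_{|T|}\,\bar\mu(y_T)$. It equals $1$ on the empty tuple, so it has the inverse

$$H^{-1}=\sum_{j=0}^m(\mathbf 1-H)^{*j}.$$

This inverse satisfies $\|H^{-1}\|\le C$, and $|H^{-1}|\le C\nu$ pointwise.

The functions $\Delta_i=(N_i-H)*H^{-1}$, for $i\ge2$, are independent and centered, and they vanish on the empty tuple. They satisfy $\|\Delta_i\|\le C$, and $\mathbb E|\Delta_i|\le C\nu$ pointwise. Define

$$W=\frac1{(m)_{|S|}}\sum_{y\in E}\big(N*(H^{-1})^{*(n-1)}\big)(y).$$

Since $N_i*H^{-1}=\mathbf 1+\Delta_i$, we have $W=\sum_{J\subseteq\{2,\dots,n\}}W_J$, where

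$$W_J=\sum_{T\subseteq S}W_{J,T},\qquad W_{J,T}=\frac1{(m)_{|S|}}\sum_{y\in E}N_1(y_T)\,\Delta_J(y_{S\setminus T}),$$

and $\Delta_J$ is the $*$-product of the $\Delta_i$ with $i\in J$.

If $i\in J$, then $W_J$ has mean zero given all users other than $i$. Hence the $W_J$ are pairwise orthogonal, and $\mathbb E_xW=\mathbb E_xW_\emptyset=p_x(E)$.

The term $W_{J,T}$ vanishes unless $|J|\le|S\setminus T|$. For each $T$, this leaves at most $n^{|S\setminus T|}$ sets $J$. For these sets $|W_{J,T}|\le C$, and so

$$\mathbb E_xW_{J,T}^2\le C\,\mathbb E_x|W_{J,T}|\le C\sum_{y\in E}p_x(y_T)\,\nu(y_{S\setminus T}).$$

Finally, $W_J^2\le2^m\sum_TW_{J,T}^2$. Summing over $J$ and $T$ gives the claim. ∎

### B.2 Tuples With Few Copies Are Stable

**Lemma B.2.** *There is $C_1=C_1(m)$ such that, for all nonempty $S\subseteq[m]$, all $x,x'\in\mathcal X$ and all $A>0$,*

$$p_x\big\{y_S:\ \rho_x(y_S)\le A\,p_x(y_S)\ \text{ and }\ p_{x'}(y_S)\le\tfrac12p_x(y_S)\big\}\le C_1\sqrt{A\,(|x-x'|^2+\delta)}.$$

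*Proof.* Write $P=\mathbb P_x$, $Q=\mathbb P_{x'}$ and $d=|x-x'|$. As mixtures over the other users' values, $P$ and $Q$ satisfy (1) in both directions.

At each output $o$, let $\Theta(o)=(P(o)-e^dQ(o))_++(Q(o)-e^dP(o))_+$. Then

$$\sum_o\Theta(o)\le2\delta,\qquad\Theta\le P+Q,\qquad|P-Q|\le d\,(P+Q)+\Theta.$$

It follows that $\sum_o(P-Q)^2/(P+Q)\le4(d^2+\delta)$. By Cauchy–Schwarz and Lemma B.1, every set $E$ satisfies

$$\big(p_x(E)-p_{x'}(E)\big)^2\le C(d^2+\delta)\big(\rho_x(E)+\rho_{x'}(E)\big).\tag{8}$$

Let $q$ be the probability in the statement, and assume $q>0$. Put $b=2^{m+1}/q$. From the set in the statement, remove every tuple with $p_{x'}(y_T)>b\,p_x(y_T)$ for some $T\subseteq S$. For each $T$, such tuples have $p_x$-probability at most $1/b$. So the remaining set $E$ has $p_x(E)\ge q/2$.

On $E$ we have $\rho_{x'}\le b\rho_x\le bA\,p_x$ and $p_{x'}\le p_x/2$. Inequality (8) now gives

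$$\tfrac14p_x(E)^2\le C(d^2+\delta)(1+b)A\,p_x(E).$$

Therefore $q^2\le CA(d^2+\delta)$. ∎

### B.3 Proof of Theorem 4.1

**Easy cases.** We may assume $\varepsilon\le1/8$. Take two datasets that differ in one user, by a distance between $1/8$ and $1/4$. Their outputs have total variation distance at most $1/4+\delta\le3/4$, so the MSE is at least an absolute constant. This proves the theorem when $\alpha=1/2$, and also when $n$ is below any given constant. From now on, $\alpha=(m-1)/(D+2)<1/2$ and $n$ is large.

**Setup.** Put $\tau=2^{-m-3}$. Choose a constant $r_0\in(0,1)$, and the lower threshold for $n$, so that

$$2C_1\sqrt{2^m(16Dr_0^2+1/n)}\le\tau.\tag{9}$$

Let $s=c_1n^{-\alpha}$, where the constant $c_1\le\min\{r_0,\tau/3\}$ is chosen last. We take $c\le c_1$ in the theorem, so that $\varepsilon\le s$. Suppose, for a contradiction, that the MSE is at most $\tau ns^2$.

Draw $x$ uniformly from $\mathcal X$, draw a full tuple $y\sim p_x$, and let $g(y)=\mathbb E[x\mid y]$. If all users draw their values in this way, the best estimate of the sum from the unshuffled messages is the sum of $g$ over the users. Its MSE is $n\,\mathbb E|x-g(y)|^2$. Hence, by Markov's inequality,

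$$\mathbb P\big[|g(y)-x|>s\big]\le\tau.\tag{10}$$

We now exclude several unlikely events for the pair $(x,y)$.

**Step 1: the tuple needs many copies.** Let $x'$ be $x$ shifted along the first axis by a fixed multiple of $\varepsilon$ in $(2s,3s]$. We exclude the following events.

- The event $|g(y)-x|>s$. Its probability is at most $\tau$.
- The event $x'\notin\mathcal X$. Its probability is at most $3s/R\le\tau$.
- The event that $x'\in\mathcal X$, $|g(y)-x|\le s$ and $p_{x'}(y)>p_x(y)/2$. Here $|g(y)-x'|>s$. Replacing $p_x$ by $2p_{x'}$ and applying (10) bounds its probability by $2\tau$.
- The event of Lemma B.2 for $S=[m]$, with $A=\tau^2n^{2\alpha}/(10C_1^2)$. Since $9s^2+\delta\le10n^{-2\alpha}$, its probability is at most $\tau$.

Thus, except with probability $5\tau$, we have $|g(y)-x|\le s$ and

$$\rho_x(y)>\frac{\tau^2}{10C_1^2}\,n^{2\alpha}\,p_x(y).\tag{11}$$

**Step 2: a part that stands out is coarse.** Partition $\mathcal X$ into boxes with between $\lceil r_0/\varepsilon\rceil$ and $2\lceil r_0/\varepsilon\rceil$ grid points per side. Each box has diameter at most $4\sqrt D\,r_0$. Let $\tilde p$ be the average of $p_{x''}$ over the points $x''$ in the box of $x$.

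Fix a nonempty $S\subseteq[m]$. If $p_x(y_S)>4\tilde p(y_S)$, then at least half of the points $x''$ in the box satisfy $p_{x''}(y_S)\le p_x(y_S)/2$. Average Lemma B.2 over $x''$, with $A=2^m$, and use (9). Except with probability $\tau$,

$$\rho_x(y_S)\le2^mp_x(y_S)\quad\Longrightarrow\quad p_x(y_S)\le4\tilde p(y_S).\tag{12}$$

**Step 3: a coarse part has few good completions.** For $S\subseteq[m]$, put $\Psi_S(y)=\tilde p(y_S)\,\nu(y_{[m]\setminus S})$. This measure has total mass at most $m^m$ and depends on $x$ only through its box. For $S=\emptyset$, it does not depend on $x$ at all.

A ball of radius $s$ contains at most $(3s/\varepsilon)^D$ grid points. This is at most a fraction $(3s/r_0)^D$ of any box. It is also at most a fraction $(3s/R)^D\le(3s)^D/n$ of $\mathcal X$, where we use the assumption that the domain is large.

Put $f_S=(3s/r_0)^D$ for $S\ne\emptyset$, and $f_\emptyset=(3s)^D/n$. For any $\theta>0$,

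$$\mathbb P\big[|g(y)-x|\le s,\ p_x(y)<\theta\Psi_S(y)\big]\le\theta\;\mathbb E_{x\sim\mathcal X}\sum_y\Psi_S(y)\,\mathbf 1\big[|g(y)-x|\le s\big]\le\theta\,m^mf_S.$$

So, except on a further event of probability $\tau$ for each $S$,

$$\Psi_S(y)\le\frac{m^m}\tau\,f_S\,p_x(y).\tag{13}$$

**Step 4: the contradiction.** The excluded events have total probability at most $(5+2^{m+1})\tau<1$. Fix a pair $(x,y)$ outside all of them, with $p_x(y)>0$. Let $S$ index the largest of the $2^m$ terms

$$n^{m-|S|}\,p_x(y_S)\,\nu(y_{[m]\setminus S})$$

that make up $\rho_x(y)$. This term is positive.

If $S=\emptyset$, then (13) gives

$$\rho_x(y)\le2^mn^m\Psi_\emptyset(y)\le Cs^Dn^{m-1}p_x(y).$$

If $S\ne\emptyset$, compare its term with that of any $T\subseteq S$. By (7), $\nu(y_{[m]\setminus T})\ge\nu(y_{S\setminus T})\,\nu(y_{[m]\setminus S})$. Maximality of $S$ therefore gives

$$n^{|S\setminus T|}\,p_x(y_T)\,\nu(y_{S\setminus T})\le p_x(y_S).$$

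Summing over $T$ yields $\rho_x(y_S)\le2^mp_x(y_S)$. Now (12) and (13) apply, and $|S|\ge1$, so

$$\rho_x(y)\le2^{m}n^{m-1}\cdot4\Psi_S(y)\le Cs^Dn^{m-1}p_x(y).$$

In both cases, $C$ does not depend on $c_1$. Since $m-1=(D+2)\alpha$, we have $s^Dn^{m-1}=c_1^Dn^{2\alpha}$. For sufficiently small $c_1$, this contradicts (11). Hence the MSE exceeds $\tau ns^2=\tau c_1^2\,n^{1-2\alpha}$. Undoing the scaling proves Theorem 4.1. ∎
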